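# Private Aggregation With Malicious Clients and Without Key Agreement: The Trade-Off Between Interaction and Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning, the noise that hides updates from an honest-but-curious server also hides attacks. When a fraction $\alpha$ of $n$ clients is malicious and each client has privacy budget $\varepsilon\le1$, noise raises the possible $\ell_1$ damage to a $d$-dimensional histogram from $\alpha$ to about $\alpha\sqrt d/\varepsilon$. Public-key cryptography can remove this amplification. We determine how much of it can be removed without such tools, when clients have no shared setup, talk only to the server, and send at most $r\ge3$ messages each. From one-way functions we construct a protocol with error $\tilde O\big(d/(\varepsilon\sqrt n)+\alpha+\alpha\sqrt d/(\varepsilon\sqrt r)\big)$. Conversely, any protocol that beats this rate (capped at one) by more than a logarithmic factor yields infinitely-often key agreement. For $d=1$ the bounds match up to constants, and the gain from interaction rises from $\sqrt r$ to $r$ as the population grows. Without infinitely-often one-way functions, no amount of interaction brings the error below order $\min\{1,\alpha/\varepsilon\}$. The lower bounds use non-uniform computation and keep the statistical parameters fixed as the security parameter grows. We also apply the protocol to convex training.**

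***Index Terms*—Federated learning, differential privacy, poisoning attacks, selective dropout, one-way functions, key agreement.**

## I. Introduction

Federated learning (FL) has two kinds of adversaries. A curious server tries to learn from the uploaded updates, while malicious clients try to corrupt their average. Le *et al.* [1] call the setting with both adversaries *non-fully trusted*, and they identify its central conflict. Privacy makes updates look alike, whereas a defense needs to tell them apart. They seek to resolve the conflict without homomorphic encryption or multiparty computation, using differential privacy (DP) and anomaly detection instead.

The conflict has a quantitative form. Malicious clients can always shift an average by order $\alpha$ by lying about their inputs. The issue is the additional damage that privacy permits, and three approaches to it have been studied.

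1) *Detection.* If each client sends one locally private report, every aggregation rule suffers $\ell_1$ error $\tilde\Omega(\min\{1,\alpha\sqrt d/\varepsilon\})$ [2]. No detector avoids this bound.

2) *Verification.* Clients can prove that they randomized correctly. However, a client can still inspect its report and withhold it. Sun, Imola and He [3] show that this *selective dropout* leaves error of order $\alpha\sqrt d/\varepsilon$ for several standard mechanisms.

3) *Hidden reports.* Oblivious transfer or homomorphic encryption can hide the report from its own sender [4], [5]. This prevents selective dropout, but it uses the kind of machinery that [1] set out to avoid.

This paper asks whether that machinery is necessary. The answer is that interaction can replace it, at a price that we determine. Suppose that one-way functions exist and infinitely-often key agreement does not. In the model of Section IV, the optimal error with $r\ge3$ messages per client is then, up to logarithmic factors,

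$$\min\Big\{1,\ \frac{d}{\varepsilon\sqrt n}+\alpha+\frac{\alpha\sqrt d}{\varepsilon\sqrt r}\Big\}.\tag{1}$$

Two difficulties arise in proving this.

1) *A client sees each message before sending it.* We release randomized response gradually, as a random walk, so that a departing client can suppress only one small step that it has seen. For $d=1$, the best estimator gives large weight to the rare walks that last unusually long.

2) *The lower bound must cover every efficient protocol.* Dropouts are visible, so a server could try to correct for them. We construct dropout attacks under which different populations lead to almost the same output distribution. If a server can defeat these attacks, we use it to build a key agreement protocol.

**TABLE I. Error caused by malicious clients (logarithmic factors omitted)**

| Scheme | Cryptography | Messages per client | Error | Scope of the lower bound |
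|---|---|---|---|---|
| [2] | None | 1 | $\alpha\sqrt d/\varepsilon$ | Noninteractive protocols |
| [3] | Commitments, proofs | $O(1)$ | $\alpha\sqrt d/\varepsilon$ | Specific mechanisms |
| [5] | Homomorphic encryption | $O(1)$ | $\alpha$, for bits | — |
| This paper | One-way functions | $r$ | $\alpha+\alpha\sqrt d/(\varepsilon\sqrt r)$ | All protocols of Section IV, absent infinitely-often key agreement |

The contributions, all in the model of Section IV, are as follows.

- We construct a protocol, WalkRR, that attains (1) up to a logarithmic factor from one-way functions. With $\tilde O(d/\varepsilon^2)$ messages per client, malicious clients contribute only $O(\alpha)$, as they would without privacy.
- We prove that improving (1) by more than a logarithmic factor implies infinitely-often key agreement. The protocol may use cryptography in any way, including non-black-box ways.
- For $d=1$ we determine the rate up to constants. Its last term moves from $\alpha/(\varepsilon\sqrt r)$ to $\alpha/(\varepsilon r)$ as $n$ grows.
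- We prove that infinitely-often one-way functions are necessary for beating order $\min\{1,\alpha/\varepsilon\}$, whatever the number of messages.

Section II reviews earlier work, and Section III collects the tools. Section IV gives the model, Section V the protocol, and Section VI the theorems. Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

*Attacks on private aggregation:* Cheu, Smith and Ullman [2] proved the amplification for noninteractive local DP and concluded that some cryptography is needed to avoid it. Allouah *et al.* [6] established a related privacy–robustness trade-off for distributed learning. Both results concern statistical privacy.

*Cryptographic defenses:* Verifiable randomized response goes back to [4] and is developed in [3], [5], [7]. Multiparty computation over secure channels can emulate a trusted curator [8]. For binary reports, [5] achieves error $\tilde O(\alpha+1/(\varepsilon\sqrt n))$ in one round trip, so our lower bound needs an assumption that excludes public-key tools. Among approaches that leave the report visible to the client, the closest work is [3]. We improve its dropout term by almost $\sqrt r$ and extend its lower bound from particular mechanisms to arbitrary protocols.

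*Fair coin tossing:* Gradual release and martingale attacks by aborting parties are classical [9], [10]. One-way functions give $r$-round coin tossing with bias $O(1/\sqrt r)$, and oblivious transfer gives $O(1/r)$ [11]. Black-box use of one-way functions cannot beat $1/\sqrt r$ [12]. For constant $r$, beating it implies infinitely-often key agreement [13]. These works inspired our approach, but they do not apply directly. Our server never aborts, and our attack must defeat an arbitrary estimator acting on many interleaved sessions. The resulting rate is also different.

*Computational correlation:* Haitner *et al.* [14] showed that, without key agreement, the outputs of two parties look independent given a public forecast. Lemma 2 is a version of their principle, proved here in the form we need. The connection between accurate private computation and key agreement, in the absence of malicious behavior, is studied in [15].

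## III. Preliminaries

The security parameter is $\kappa$. *Efficient* means computable by probabilistic circuits of size polynomial in $\kappa$. The prefix *io* means that security is required only on some infinite set of values of $\kappa$.

*Computational DP:* We use the notion of [16] with the client-level adjacency of [1].

*Definition 1:* A protocol is $\varepsilon$-*private* if, for every benign client, any two data sets $x,x'$ of that client, any efficient behavior of the other clients, and every efficient test $T$,

$$\Pr[T(\mathrm{view}_x)=1]\le e^\varepsilon\Pr[T(\mathrm{view}_{x'})=1]+\mathrm{negl}(\kappa).$$

The view consists of the server's coins and all messages of the entire execution.

*Commitments and proofs:* One-way functions give statistically binding, computationally hiding commitments [17], [18]. They also give three-message, public-coin, honest-verifier zero-knowledge proofs for NP with negligible soundness error against unbounded provers, by parallel repetition of [19]. Both need one initial random message from the receiver.

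*Conditional sampling:* If io one-way functions do not exist, then for every efficient function $g$ and polynomial $p$ there is an efficient $S$ with the following property [20]. For uniform $u$ and all large $\kappa$, the pairs $(u,g(u))$ and $(S(g(u)),g(u))$ are within total variation distance $1/p(\kappa)$.

*Key agreement:* By *io key agreement* we mean an efficient two-party protocol in which each party outputs an unbiased bit and, along some infinite set of $\kappa$:

- the two bits agree with probability at least $0.99$;
- every efficient eavesdropper eventually guesses the first bit with probability at most $0.51$.

Such protocols can be amplified to the usual notion [21].

## IV. Problem Formulation

*System Model:* There are $n$ clients and one server. They have independent coins and no shared setup, and all communication passes through the server. In each round, the server queries some clients and each queried client replies or stays silent. Each client is queried at most $r$ times. The schedule may be adaptive, and we may take the number of rounds to be $J\le nr$.

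Benign clients hold independent inputs from an unknown distribution on

$$\mathcal X=\{\pm e_1,\dots,\pm e_d\}.$$

The server outputs an estimate $\hat\mu$ of their mean $\mu$. This task contains histogram estimation on $d$ categories and reduces to it on $2d$ categories. By randomized rounding, it also covers updates clipped in $\ell_1$ norm. For $d=1$, it is the averaging of bits.

*Threat Model:* The server follows the protocol. A set $\mathcal B$ of at most $f=\alpha n<n/2$ clients, fixed in advance, is malicious. These clients may collude, read all messages, send anything, and drop out at any time.

*Assumptions:* We take $0<\varepsilon\le1$. The parameters $n,f,d,r,\varepsilon$ are arbitrary but fixed as $\kappa\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

*Goals:* The protocol must be efficient and $\varepsilon$-private, and it should minimize

$$\mathrm{Err}=\sup\ \limsup_{\kappa\to\infty}\ \mathbb E\|\hat\mu-\mu\|_1 .$$

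The supremum is over input distributions and efficient attacks.

## V. Design of WalkRR

### A. The Main Process

Let $r\ge3$, and let $K\in[1,r]$ be a tuning parameter. Fix a rational $\tau\in[\varepsilon/4,\varepsilon/3]$ and put

$$R=\lfloor(r-1)/2\rfloor,\qquad w=\max\{2,\lceil\sqrt{4R/K}\rceil\}.$$

Each client releases $d$ walks of $R$ steps, one walk per coordinate. Let $m$ be a common denominator of the transition probabilities defined below. Algorithm 1 enforces these probabilities by the standard commit-and-prove method [22]. It uses $1+2R\le r$ messages per client.

**Algorithm 1: WalkRR (all clients in parallel)**

1. The server sends the initial random messages. Client $i$ commits to $x_i\in\mathcal X$ and to uniform masks $u_{ijt}\in\mathbb Z_m$ for $j\le d$ and $t\le R$.
2. For $t=1,\dots,R$:
   - The server sends fresh uniform values $s_{ijt}\in\mathbb Z_m$.
   - Client $i$ uses $u_{ijt}+s_{ijt}$ to draw step $t$ of its $j$-th walk, whose law is $P_{x_{ij}}$.
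   - It sends these steps and proves that its walks so far agree with a legal opening of its commitment.
   - If it is silent or its proof fails, the server sets $N_i=t$ and stops querying it.
3. The server sets $N_i=R+1$ for every client that finishes.
4. The server computes the scores $g_{ij}$ by (3) and outputs $\hat\mu_j=\frac1n\sum_i g_{ij}$.

### B. The Private Walk

Under $P_0$, the process $Z_t$ is a simple random walk that starts at $0$ and is absorbed at $\pm w$. For $b\in\{-1,0,1\}$, the law $P_b$ has density

$$1+b\tau Z_t/w\tag{2}$$

with respect to $P_0$ on the first $t$ steps. Equivalently, from a state $|z|<w$ it moves up with probability $\frac12+\frac{b\tau}{2(w+b\tau z)}$.

The likelihood ratio depends only on the current position, so additional steps use no additional privacy budget. This is a gradual form of coordinate-wise randomized response [23]. Gradual release has previously been used in DP to relax privacy over time [24].

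### C. The Score

Let $h(z)=\cos(\pi z/(2w))$ for $|z|\le w$, and $h(z)=0$ otherwise. With $\rho=h(1)$, define

$$W_t=\rho^{-t}h(Z_t),\qquad U_t=\rho^{-t}h(|Z_{t-1}|+1),\qquad A=\sum_{t=1}^R\mathbb E_0U_t .$$

Write $\Delta Z_t=Z_t-Z_{t-1}$. The score of a walk whose owner stops at $N$ is

$$g=c\sum_{t<N}U_t\,\Delta Z_t,\qquad c=\frac{w}{\tau A}.\tag{3}$$

The weight $U_t$ is known before step $t$ and is at most $W_t$. The process $W_t$ is the martingale of the classical Doob transform that conditions the walk to survive. Late steps can therefore carry large weights, while the expected weight of a suppressed step stays bounded under every stopping rule.

## VI. Theoretical Analysis

Throughout this section, let

$$K^*=\min\{r,\ \ln(e+n\alpha^2/r)\}.$$

### A. Accuracy and Convergence Analysis

*Theorem 1:* Assume that one-way functions exist and $r\ge3$. The following bounds hold even against unbounded malicious clients.

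(a) For every $d$, WalkRR with $K=1$ satisfies

$$\mathrm{Err}=O\Big(\frac d{\varepsilon\sqrt n}+\alpha+\frac{\alpha\sqrt{d\ln r}}{\varepsilon\sqrt r}\Big).$$

(b) For $d=1$, WalkRR with $K=K^*$ satisfies

$$\mathrm{Err}=O\Big(\frac1{\varepsilon\sqrt n}+\alpha+\frac{\alpha}{\varepsilon\sqrt{rK^*}}\Big).$$

Error at most one is always available by outputting zero.

*Theorem 2:* Assume that one-way functions exist and $r\ge3$. Let benign clients hold i.i.d. convex losses $F_i$ that are $1$-Lipschitz on a closed convex set of Euclidean diameter one in $\mathbb R^p$, with efficient subgradients and projections. Put $F=\mathbb EF_i$. There is an $\varepsilon$-private protocol with at most $r$ messages per client whose output satisfies

$$\mathbb EF(\hat\omega)-\min F=O\Big(\frac{\sqrt p}{\varepsilon\sqrt n}+\alpha+\frac\alpha{\varepsilon\sqrt r}\Big)+o(1).$$

Thus $O(1/\varepsilon^2)$ messages per client make the costs of privacy and of malicious clients additive in this bound. The budget $\varepsilon$ covers the whole training run. Both theorems are proved in the Appendix.

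### B. Security Analysis

*Theorem 3:* If one-way functions exist, WalkRR is $\varepsilon$-private.

*Proof:* Fix a benign client. Replace its proofs by simulated ones, and then replace its commitment by a commitment to zeros. Each change affects an efficient test negligibly.

The resulting view can be generated efficiently from the client's walks alone, because the uniform masks make the walks independent of the server's coins. By (2), the walks on input $\pm e_j$ have density $1\pm\tau Z_{j,R}/w$ with respect to $P_0^{\otimes d}$. The ratio of any two such densities is at most $(1+\tau)/(1-\tau)\le e^\varepsilon$. □

### C. Optimality Analysis

*Theorem 4:* Assume that io key agreement does not exist. Every efficient $\varepsilon$-private protocol in the model of Section IV satisfies the following.

(a) For every $d$,

$$\mathrm{Err}=\Omega\Big(\min\Big\{1,\ \frac d{\varepsilon\sqrt n}+\alpha+\frac{\alpha\sqrt d}{\varepsilon\sqrt r\,\ln(2n)}\Big\}\Big).$$

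(b) For $d=1$,

$$\mathrm{Err}=\Omega\Big(\min\Big\{1,\ \frac1{\varepsilon\sqrt n}+\alpha+\frac{\alpha}{\varepsilon\sqrt{rK^*}}\Big\}\Big).$$

The attacking clients only choose an input, run the prescribed code, and drop out. Each of them looks only at its own session.

*Theorem 5:* Assume that io one-way functions do not exist. For every $r$ and $d$, every efficient $\varepsilon$-private protocol in the model of Section IV has $\mathrm{Err}=\Omega(\min\{1,\alpha/\varepsilon\})$.

The proofs are in the Appendix. We note three consequences.

*1) Messages needed to remove the amplification:* Suppose that $n\ge d^2/(\alpha\varepsilon)^2$, so the noise term is at most $\alpha$. WalkRR reaches error $O(\alpha)$ with $O(d\varepsilon^{-2}\ln(2d/\varepsilon))$ messages per client. Conversely, let $C\alpha$ be below a universal constant. Without io key agreement, error $C\alpha$ requires $\Omega(d/(C\varepsilon\ln(2n))^2)$ messages.

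*2) Large populations:* For $d=1$ and $n\alpha^2\ge re^r$, the last term is $\alpha/(\varepsilon r)$. The same $1/r$ decay in constant-round two-party coin tossing would imply io key agreement [13]. In aggregation, one-way functions suffice.

*3) Training:* The proof of Theorem 4(b) makes the server misjudge the sign of $\mu$. It therefore applies to the losses $F_i(\omega)=-x_i\omega$ on $[-\frac12,\frac12]$. Without io key agreement, the two attack terms in Theorem 2, capped at one, are optimal up to a factor $O(\sqrt{K^*})$.

## VII. Conclusion

Public-key cryptography is not needed to remove the extra influence that privacy gives to malicious clients. One-way functions and interaction suffice. Unless io key agreement exists, the trade-off achieved here is optimal up to logarithmic factors, and up to constants for bits.

A logarithmic gap remains for $d>1$. The lower bounds do not treat parameters that grow with $\kappa$, and the polynomial size of the attacks depends on the fixed parameters. WalkRR uses generic zero-knowledge proofs, and we have not measured its practical cost.

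## Appendix

### A. Additional Notations

*The limit space.* Fix a nonprincipal ultrafilter on the values of $\kappa$, and let $\lim$ denote the limit along it. Every bounded sequence has such a limit. Any finite list of strict inequalities between limits holds simultaneously for infinitely many $\kappa$.

Consider an efficient experiment. An *efficient bit* is a polynomial-size family of predicates of its random tape. The joint law of finitely many efficient bits has a limit, and these limits are consistent. By Kolmogorov's extension theorem, all efficient bits become random variables on one probability space. In the lower bounds, expectations refer to this space unless a finite $\kappa$ is indicated.

For a string $y$ computed in the experiment, let $\mathcal F[y]$ be the field generated by the efficient bits of $y$, completed by null sets. These bits form an algebra. Hence every bounded $\mathcal F[y]$-measurable variable is an $L^1$ limit of finite-valued efficient functions of $y$ with the same bounds.

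*The base experiment.* Fix a protocol. Draw independent uniform inputs $x_i\in\mathcal X$ and independent uniform times $N_i\in\{1,\dots,J+1\}$. Client $i$ computes honest replies in rounds $t\le N_i$ and delivers them in rounds $t<N_i$. Thus $N_i=J+1$ means that it never drops out.

Its *record* through round $t$ lists its queries and computed replies in rounds $1,\dots,\min\{t,N_i\}$, including a withheld reply. We use four fields of the form $\mathcal F[y]$.

| Field | The string $y$ |
|---|---|
| $\mathcal P_{i,t}$ | The record of client $i$ through round $t$ |
| $\mathcal G_{i,t}$ | That record, all times $N_j$, the server's coins, and the other clients' inputs and coins |
| $\mathcal V_i$ | The visible session: $N_i$, the queries to $i$ through round $N_i$, and its delivered replies |
| $\mathcal A_i$ | The visible session, together with the input and coins of client $i$ |

For an $\mathcal A_i$-measurable $X$, write $\langle X\rangle=\mathbb E[X\mid\mathcal V_i]$. Finally, put

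$$M_{i,t}=\mathbb E[x_i\mid\mathcal P_{i,t}],\qquad V_i=\sum_t\|\Delta M_{i,t}\|_2,\qquad\beta=2\varepsilon/\sqrt d .$$

*Dropout rules.* A dropout rule for client $i$ consists of $\mathcal P_{i,t}$-measurable variables $H_{i,t}\ge0$ with $\sum_tH_{i,t}\le1$. If the rule is efficient, the client can implement it. The client draws a uniform threshold in $[0,1]$ and drops out when the partial sum first exceeds it.

Let $a\le1/10$, $\theta\le1/2$ and $\sigma\in\{\pm1\}^d\cup\{0\}$. Suppose that each client is independently malicious with probability $a$. Benign inputs have law $(1+\theta\sigma^\top x)/(2d)$, whose mean is $\theta\sigma/d$. Malicious clients use uniform inputs and follow their dropout rules. For efficient rules and each $\kappa$, this experiment has density $\prod_iD_i$ with respect to the base experiment, where

$$\frac{D_i}{J+1}=\begin{cases}aH_{i,t},&N_i=t\le J,\\ (1-a)(1+\theta\sigma^\top x_i)+a\big(1-\sum_tH_{i,t}\big),&N_i=J+1.\end{cases}\tag{4}$$

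Indeed, once inputs and coins are fixed, a given vector of dropout times occurs exactly when each malicious client's threshold lies in the interval that this vector determines.

A general rule is an $L^1$ limit of efficient rules, truncated so that their partial sums stay at most one. All factors in (4) are bounded by constants. Therefore $\prod_iD_i$ remains a probability density, and efficient attacks approximate it arbitrarily well. This also holds when different clients use different $\sigma$.

### B. Key Lemmas

*Lemma 1:* Put $\Gamma=e^{K/2}$ and $v=2c^2\Gamma A$. The process $W_t$ is a $P_0$-martingale with mean one, and $0\le U_t\le W_t\le\Gamma$ for $t\le R$. Moreover,

$$c=O\Big(\frac1{\varepsilon\sqrt{rK}}\Big),\qquad v=O\Big(\frac{\Gamma}{\varepsilon^2K}\Big).$$

*Proof:* The martingale property follows from $h(z+1)+h(z-1)=2\rho h(z)$ for $|z|<w$, and from $h(\pm w)=0$. Since $h$ decreases in $|z|$, we have $U_t\le W_t$. The bound $\cos u\ge1-u^2/2$ gives $\rho\ge e^{-2/w^2}$ for $w\ge2$. Thus $\rho^{-R}\le e^{2R/w^2}\le\Gamma$.

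If $|Z_{t-1}|\le w-2$, concavity of $h$ on $[0,w]$ gives $U_t\ge W_{t-1}/2$. This inequality also holds after absorption. The remaining case, $|Z_{t-1}|=w-1$, requires $t>1$ and $t\equiv w\pmod2$. Hence $\mathbb E_0U_t\ge1/2$ for at least half of the times, and $A\ge R/4$.

Finally, $4R\ge r\ge K$ implies $w\le4\sqrt{R/K}$. Substitution gives the bounds on $c$ and $v$. □

The next three lemmas assume that io key agreement does not exist.

*Lemma 2:* Suppose that part of the experiment is an efficient two-party protocol with independent coins, views $y_A,y_B$ and transcript $y_T$. For every bounded $\mathcal F[y_A]$-measurable $X$,

$$\mathbb E[X\mid\mathcal F[y_B]]=\mathbb E[X\mid\mathcal F[y_T]].$$

*Proof:* By approximation, it suffices to treat an efficient bit $X\in\{0,1\}$. Write $\bar X$ for the right side. If the identity fails, there is an efficient sign $B$ of $y_B$ with

$$\mathbb E[(X-\bar X)B]=\delta>0.$$

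Choose an odd integer $l\ge40/\delta^2$, and let $\eta=\min\{\delta/4,1/(100l)\}$. Choose an efficient function $\tilde X\in[0,1]$ of $y_T$ with $\mathbb E|\tilde X-\bar X|\le\eta$.

Let the first party draw a sign $S$ with conditional mean $X-\tilde X$. In the limit, $\mathbb E[SB]\ge\delta-\eta$, while every efficient sign of $y_T$ has correlation at most $\eta$ with $S$. Apply the latter fact to the best circuits of size $\kappa^j$. For every $j$, infinitely many $\kappa$ have both of these properties:

- $\mathbb E[SB]\ge\delta/2$;
- all circuits of size $\kappa^j$ on $y_T$ have correlation at most $2\eta$ with $S$.

Choose such a value $\kappa_j$ for each $j$, in increasing order.

Now run $l$ independent copies. The first party chooses a uniform sign $\xi$ as its output and sends $\xi S_1,\dots,\xi S_l$. The second outputs the sign of $\sum_s\xi S_sB_s$. Along $(\kappa_j)$, Hoeffding's inequality bounds the disagreement probability by $e^{-l\delta^2/8}<0.01$.

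Replacing one $S_s$ by a uniform sign changes an efficient eavesdropper's success probability by at most $\eta$, for large $j$. After all $l$ replacements, $\xi$ is perfectly hidden. The original success probability is therefore at most $1/2+l\eta\le0.51$. This is io key agreement, a contradiction. □

*Lemma 3:* For an $\varepsilon$-private protocol, the base experiment has the following properties.

(a) We have $M_{i,t}=\mathbb E[x_i\mid\mathcal G_{i,t}]$, $M_{i,0}=0$ and $\|M_{i,t}\|_2\le\beta$. At most $r$ increments of $M_i$ are nonzero.

(b) If each $X_i$ is bounded and $\mathcal A_i$-measurable, and $\phi$ is a finite-valued efficient function of the server's output, then

$$\mathbb E\Big[\phi\prod_iX_i\Big]=\mathbb E\Big[\phi\prod_i\langle X_i\rangle\Big].$$

(c) For $t\le J$ and bounded $\mathcal P_{i,t-1}$-measurable $I$,

$$\langle I\,\Delta M_{i,t}\mathbf 1_{N_i=t}\rangle=0,\qquad\langle(x_i-M_{i,J})\mathbf 1_{N_i=J+1}\rangle=0 .$$

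On the event $N_i=J+1$, every $\mathcal P_{i,J}$-measurable variable is $\mathcal V_i$-measurable.

*Proof:* (a) Apply Lemma 2 with client $i$ as the first party. The second party draws all dropout times and simulates everyone else through round $t$. It receives the reply of round $N_i$ but does not pass it to the simulated server. The transcript is the record, which proves the first identity. In particular, $M_{i,t}$ is a $\mathcal G_{i,t}$-martingale starting at zero.

Let $C$ be the event that client $i$ computes no reply in round $t$. For every efficient bit $\psi$ generating $\mathcal G_{i,t}$, the product $\psi\mathbf 1_C$ is $\mathcal G_{i,t-1}$-measurable. Hence $\mathbb E[\psi\mathbf 1_C\Delta M_{i,t}]=0$, so the increment vanishes on $C$. This leaves at most $r$ nonzero increments.

The record is a truncation of a session in which client $i$ is benign. By Definition 1, the posterior probabilities $\pi(x)$ given $\mathcal P_{i,t}$ satisfy $\pi(x)\le e^\varepsilon\pi(x')$. Therefore $\pi(x)\le e/(2d)$ and

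$$|\pi(e_j)-\pi(-e_j)|\le\tanh(\varepsilon/2)\,\big(\pi(e_j)+\pi(-e_j)\big)\le2\varepsilon/d .$$

This gives the norm bound.

(b) Apply Lemma 2 to the whole execution, now letting client $i$ keep its withheld reply. The transcript is the visible session. The second party's view determines $\phi$ and the view of every other client. We may therefore replace $X_i$ by $\langle X_i\rangle$, one client at a time.

(c) Let $\psi$ be an efficient bit of the visible session. The round-$t$ query is computed from information in $\mathcal G_{i,t-1}$, so $\psi\mathbf 1_{N_i=t}$ is $\mathcal G_{i,t-1}$-measurable. Similarly, $\psi\mathbf 1_{N_i=J+1}$ is $\mathcal G_{i,J}$-measurable. Both identities now follow from (a). The last claim holds because the whole record is visible when nothing is withheld. □

The next lemma is a tail version of the classical $\sqrt r$ bound on the variation of a bounded martingale [25].

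*Lemma 4:* Fix $i$ and $t_0$. Let $P'$ have density $(J+1)\mathbf 1_{N_i=t_0}\prod_{j\ne i}D_j$, with factors as in (4). For every integer $k\ge1$,

$$P'\big(V_i>\beta\sqrt{8kr}\big)\le4^{-k}.$$

This probability is zero if $k\ge r$.

*Proof:* Dropouts after round $t$ do not affect the joint law of $x_i$ and its record through round $t$. To compute that law under $P'$, we may therefore set $H_{j,s}=0$ for $s>t$. This is exact for efficient rules and passes to the limit. The resulting density is $\mathcal G_{i,t}$-measurable, so Lemma 3(a) gives $M_{i,t}=\mathbb E'[x_i\mid\mathcal P_{i,t}]$. Thus $M_i$ is also a martingale under $P'$.

After any stopping time, its remaining sum of squared increments has conditional expectation at most $\beta^2$. Divide time into blocks, ending a block when its sum of squared increments reaches $4\beta^2$. By Markov's inequality, each further block is completed with conditional probability at most $1/4$.

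Every increment has norm at most $2\beta$, so each block has sum below $8\beta^2$. The total is therefore at most $8k\beta^2$, except with probability $4^{-k}$. Cauchy–Schwarz over the at most $r$ nonzero increments proves the first claim. The second follows from $V_i\le2\beta r$. □

### C. Proof of Theorem 1

*Proof:* Failures of binding or soundness have negligible probability, and the scores are bounded, so we ignore them. A client whose commitment has no legal opening has $N_i=1$. Assign it an arbitrary input and masks.

For the analysis, continue every walk to time $R$ using fresh server coins. Conditional on the commitments, the walks are independent with laws $P_{x_{ij}}$. They have the prescribed transitions in the filtration that reveals one complete step of Algorithm 1 at a time. Each $N_i$ is a stopping time in this filtration.

*Benign clients.* By (2),

$$\mathbb E_b[U_t\Delta Z_t]=(b\tau/w)\,\mathbb E_0U_t .$$

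A complete score therefore has mean $b$. Its second moment is at most $2c^2\sum_t\mathbb E_0U_t^2\le v$. Consequently,

$$\mathbb E\Big\|\sum_{i\notin\mathcal B}(g_i-\mu)\Big\|_1\le d\sqrt{nv}.$$

*Malicious clients.* Before absorption, step $t$ has conditional mean $\delta_t=b\tau/(w+b\tau Z_{t-1})$. Write the score of one coordinate as

$$g=c\sum_{t\le N\wedge R}U_t(\Delta Z_t-\delta_t)+c\sum_{t\le N\wedge R}U_t\delta_t-cU_N\Delta Z_N\mathbf 1_{N\le R}.\tag{5}$$

The first term is a stopped martingale with variance at most $v$. These martingales are orthogonal across clients, even when the clients coordinate their stopping times. Their sum has expected $\ell_1$ norm at most $d\sqrt{nv}$.

By (2), the second term has expected absolute value at most

$$c\sum_t\mathbb E_b[U_t|\delta_t|]=c\,(|b|\tau/w)A=|b|.$$

Summed over the coordinates, this is at most one per client.

Let $T\in\mathbb R^d$ be the sum of the third terms over malicious clients. Since $\|\mu\|_1\le1$,

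$$\mathbb E\|\hat\mu-\mu\|_1\le2d\sqrt{v/n}+2\alpha+\mathbb E\|T\|_1/n .\tag{6}$$

*Part (b).* Under $P_b$, the process $W_t/(1+b\tau Z_t/w)$ is a martingale with mean one. Optional stopping gives

$$\mathbb E[U_N\mathbf 1_{N\le R}]\le\mathbb EW_{N\wedge R}\le1+\tau\le2.\tag{7}$$

Hence $\mathbb E|T|/n\le2c\alpha$. For $K=K^*$ we have $\Gamma\le e+n\alpha^2/r$, and Lemma 1 gives

$$\sqrt{v/n}=O\Big(\frac1{\varepsilon\sqrt n}+\frac\alpha{\varepsilon\sqrt{rK^*}}\Big).$$

Substituting in (6) proves (b).

*Part (a).* We have

$$\|T\|_1\le c\max_{s,(t_i)}\sum_{i\in\mathcal B}\sum_js_jU_{ij,t_i}\Delta Z_{ij,t_i}.$$

Here $s\in\{\pm1\}^d$ and $t_i\in\{1,\dots,R+1\}$, and a term with $t_i=R+1$ is zero. For a fixed choice, the sum has at most $fd$ independent terms in $[-\Gamma,\Gamma]$. At most $f$ of them have nonzero mean. There are at most $2^d(R+1)^f$ choices, so the sub-Gaussian maximal inequality yields

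$$\mathbb E\|T\|_1\le c\Gamma\Big(f+\sqrt{2fd\,\big(d+f\ln(R+1)\big)}\Big).$$

For $K=1$ we have $c\Gamma=O(1/(\varepsilon\sqrt r))$ and $v=O(1/\varepsilon^2)$. Substituting in (6) proves (a). □

### D. Proof of Theorem 2

*Proof:* We combine WalkRR with the usual random-halfspace encoding of a gradient [26]. Serve the clients one at a time. With its first message, the server sends client $i$ the model $\omega_i$ and a fresh vector $\zeta_i\sim\mathcal N(0,I_p)$.

The client computes a subgradient $\nabla_i$ and draws a sign with mean $\|\nabla_i\|_2\,\mathrm{sign}(\zeta_i^\top\nabla_i)$. It reports this sign through WalkRR with $d=K=1$. The server takes a projected gradient step along

$$\hat\nabla_i=\sqrt{\pi/2}\,g_i\zeta_i .$$

Privacy follows as in Theorem 3, since each client's data enter only one session.

For a benign client, $\hat\nabla_i$ is conditionally unbiased for a subgradient of $F$ at $\omega_i$. For a malicious client, (5) and (7) give $|\mathbb E[g_i\mid\zeta_i,\text{past}]|\le1+2c$. Testing against unit vectors then gives

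$$\|\mathbb E[\hat\nabla_i\mid\text{past}]\|_2\le1+2c .$$

For every client, Doob's maximal inequality under $P_0$ and the density bound in (2) give $\mathbb E[g_i^2\mid\zeta_i,\text{past}]\le4v$. Hence $\mathbb E\|\hat\nabla_i\|_2^2=O(p/\varepsilon^2)$.

With step size $\eta$ and a minimizer $\omega^*$, projected gradient descent satisfies [27]

$$\sum_i\hat\nabla_i^\top(\omega_i-\omega^*)\le\frac1{2\eta}+\frac\eta2\sum_i\|\hat\nabla_i\|_2^2 .$$

Take $\eta=\varepsilon/\sqrt{np}$. In expectation, a benign term on the left is at least $\mathbb EF(\omega_i)-F(\omega^*)$. A malicious term is at least this quantity minus $2+2c$. Dividing by $n$ and applying Jensen's inequality to $\hat\omega=\frac1n\sum_i\omega_i$ completes the proof. □

### E. Proof of Theorem 4

*Proof:* We bound each of the three terms separately. The attack terms vanish if $f=0$.

*1) Reduction to signs.* Draw $\sigma$ uniformly from $\{\pm1\}^d$, and give benign clients the law $(1+\theta\sigma^\top x)/(2d)$. Corrupt clients independently with probability $a\le\alpha/10$. More than $f$ clients are corrupted with probability at most $0.1$.

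Suppose that, in the limit space, the expected fraction of coordinates with $\mathrm{sign}(\hat\mu_j)\ne\sigma_j$ is at least $0.45$. An efficient approximation to the attack achieves $0.44$. Some fixed $\sigma$ and some fixed set of at most $f$ clients then achieve at least $1/3$. Each wrong sign costs at least $\theta/d$, so

$$\mathrm{Err}\ge\theta/3.\tag{8}$$

For densities $D_i^\sigma$ as in (4), put $L_i^\sigma=\langle D_i^\sigma\rangle$, and let $Q^\sigma$ have density $\prod_iL_i^\sigma$. By Lemma 3(b), $Q^\sigma$ gives the output signs the same law as the attack does. Products that use different $\sigma$ for different clients are also probability densities.

We will use the following inequality for two such products $Q,Q'$ whose corresponding factors have the same zero sets:

$$\mathrm{KL}(Q\|Q')\le\sum_i\mathbb E\Big[\frac{(L_i-L_i')^2}{L_i'}\prod_{j\ne i}L_j\Big].\tag{9}$$

To see this, note that $\mathbb E_Q\ln(L_i/L_i')$ is the divergence from $Q$ to the measure with only factor $i$ replaced. That divergence is at most the corresponding $\chi^2$ divergence.

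*2) The input term.* Let $a=\alpha/10$ and $\theta=a/(1-a)$. Malicious clients run the honest code on inputs with law $(1-\sigma^\top x)/(2d)$. Every client's input is then uniform, whatever $\sigma$ is. Half of the signs are wrong on average, and (8) gives $\mathrm{Err}=\Omega(\alpha)$.

*3) The noise term.* Let $a=0$. By Lemma 3(c),

$$L_i^\sigma=(J+1)\mathbf 1_{N_i=J+1}(1+\theta\sigma^\top M_{i,J}).$$

Let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. Since $1+\theta\sigma^\top M_{i,J}\ge1/2$, inequality (9) gives

$$\sum_j\mathrm{KL}(Q^\sigma\|Q^{\sigma^{(j)}})\le16n\theta^2\beta^2 .$$

Take $\theta=\min\{1/2,\ d/(60\varepsilon\sqrt n)\}$. By Pinsker's inequality, the total variation distance averaged over $j$ is at most $\sqrt{32n}\,\theta\varepsilon/d\le0.1$. Pairing $\sigma$ with $\sigma^{(j)}$ shows that the expected fraction of wrong signs is at least $0.45$. Now (8) gives the noise term.

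*4) The dropout attack.* Fix an integer $k\ge1$ and a number $\gamma\ge1$. Set

$$a=\frac\alpha{10},\qquad\lambda=\min\Big\{\frac1{10\gamma\beta\sqrt{kr}},\ \frac{1-a}{2a}\Big\},\qquad\theta=\frac{a\lambda}{1-a}.$$

Then $\theta\le1/2$ and

$$\theta=\Omega\Big(\min\Big\{1,\ \frac{\alpha\sqrt d}{\gamma\varepsilon\sqrt{kr}}\Big\}\Big).\tag{10}$$

We suppress the client index. Let $I_t$ indicate that $\sum_{s<t}\|\Delta M_s\|_2\le\beta\sqrt{8kr}$. Let $\chi_t^\sigma$ be $\sigma^\top\Delta M_t$ clipped to absolute value at most $\gamma\|\Delta M_t\|_2$. Define

$$H_t^\sigma=\lambda I_t\big(\gamma\|\Delta M_t\|_2+\chi_t^\sigma\big).$$

The client is thus more likely to withhold a reply that provides evidence for $\sigma$. This is a valid dropout rule, since $H_t^\sigma\ge0$ and

$$\sum_tH_t^\sigma\le2\lambda\gamma\big(\beta\sqrt{8kr}+2\beta\big)\le1 .$$

Because $(1-a)\theta=a\lambda$, equation (4) gives

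$$\frac{D^\sigma-D^0}{(J+1)a\lambda}=\begin{cases}I_t\chi_t^\sigma,&N=t\le J,\\ \sigma^\top x-\sum_tI_t\chi_t^\sigma,&N=J+1.\end{cases}$$

By Lemma 3(c), it follows that $L^\sigma-L^0=(J+1)a\lambda\,\langle Y^\sigma\rangle$, where

$$Y^\sigma=\begin{cases}I_t(\chi_t^\sigma-\sigma^\top\Delta M_t),&N=t\le J,\\ \sigma^\top M_J-\sum_tI_t\chi_t^\sigma,&N=J+1.\end{cases}\tag{11}$$

The variable $Y^\sigma$ vanishes unless some increment is clipped or $V>\beta\sqrt{8kr}$. It remains to bound the effect of these two events.

*5) Part (b).* Let $d=\gamma=1$ and $k=\lceil K^*\rceil$. No increment is clipped, so $L^+=L^-$ whenever $N\le J$.

On the event $N=J+1$, the variable $Y^\sigma$ is visible by Lemma 3(c). It equals $\sigma$ times the difference between $M_J$ and a stopped value of $M$. Hence

$$|Y^\sigma|\le2\beta\,\mathbf 1\{V>\beta\sqrt{8kr}\}.$$

On the same event, $L^\pm\ge(J+1)(1-a)(1-\theta)\ge0.45(J+1)$. Therefore

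$$\frac{(L^+-L^-)^2}{L^-}\le36a^2\lambda^2\beta^2(J+1)\,\mathbf 1\{N=J+1,\ V>\beta\sqrt{8kr}\}.$$

Insert this in (9), and use Lemma 3(b) to replace the other factors $L_j^+$ by $D_j^+$. Lemma 4 now applies. If $K^*=r$, the divergence is zero. Otherwise $4^k\ge n\alpha^2/r$, and

$$\mathrm{KL}(Q^+\|Q^-)\le\frac{36\,n\alpha^2}{10^4\,r}\,4^{-k}\le0.004 .$$

The total variation distance is below $0.05$. Equations (8) and (10) give the last term of (b).

*6) Part (a).* We may assume $r\le n$, since otherwise the noise term dominates the last term. For nonnegative factors,

$$\Big(\prod_iL_i^0-\prod_iL_i^\sigma\Big)_+\le\sum_i|L_i^0-L_i^\sigma|\prod_{j\ne i}L_j^0 .$$

Let $P_{i,t}$ have density $(J+1)\mathbf 1_{N_i=t}\prod_{j\ne i}D_j^0$. We have $|Y_i^\sigma|\le2r+1$ and $a\lambda\le1/2$. Thus (11) and Lemma 3(b) give

$$\mathrm{TV}(Q^\sigma,Q^0)\le2r\sum_i\sum_{t=1}^{J+1}P_{i,t}(Y_i^\sigma\ne0).$$

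The measures $P_{i,t}$ do not depend on $\sigma$. For uniform $\sigma$, Hoeffding's inequality shows that a given increment is clipped with probability at most $2e^{-\gamma^2/2}$. Using Lemma 4 and $J+1\le2nr$, we obtain

$$\mathbb E_\sigma\mathrm{TV}(Q^\sigma,Q^0)\le4n^2r^2\big(4^{-k}+2re^{-\gamma^2/2}\big).$$

This is at most $0.05$ for suitable $k,\gamma^2=O(\ln(2n))$. Under $Q^0$, half of the signs are wrong on average. Under $Q^\sigma$, the average fraction is therefore at least $0.45$. Equations (8) and (10) give the last term of (a).

Taking the largest of the three lower bounds proves each part. □

### F. Proof of Theorem 5

*Proof:* Restricting inputs to $\pm e_1$, we may take $d=1$.

Conditional sampling rules out io key agreement. An eavesdropper can resample the second party's output given the transcript, and this sample agrees with the first party as often as the real output does, up to $o(1)$. Lemma 3 therefore applies. We use it with all $N_i=J+1$, which does not change its proof.

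Let $a=\alpha/10$, $\lambda=\min\{1/(2\beta),(1-a)/(2a)\}$ and $\theta=a\lambda/(1-a)$. Choose efficient functions $\tilde M_t\in[-\beta,\beta]$ of the record, with $\tilde M_0=0$ and $\mathbb E|\tilde M_t-M_t|\le\eta$. Put

$$\ell_t=1-\sigma\lambda\tilde M_t\in[1/2,3/2].$$

For an honest client with uniform input, the law of the next reply given all previous messages and the server's coins depends only on that client's session. A malicious client repeatedly samples a reply from this law and accepts it with probability $\ell_t/2$. The accepted reply has density $\ell_t/\bar\ell_t$ with respect to the honest law. Here $\bar\ell_t$ is the true conditional mean of $\ell_t$, at the given $\kappa$, given the session and the current query.

Conditional sampling implements this attack efficiently with error $o(1)$. Its guarantee holds in the base experiment, and it transfers to the attack because all these densities are bounded by constants.

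The same sampler estimates $\bar\ell_t$ with expected error $o(1)$. Let $s$ be the sign of this estimate minus $\ell_{t-1}$, with the sampler's coins suitably fixed. Then $s$ is $\mathcal G_{i,t-1}$-measurable, and Lemma 3(a) gives

$$\lim\mathbb E|\bar\ell_t-\ell_{t-1}|=\mathbb E[s(\ell_t-\ell_{t-1})]\le2\lambda\eta .$$

As $\eta\to0$, the product $\prod_t\ell_t/\bar\ell_t$ therefore telescopes in $L^1$ to $1-\sigma\lambda M_J$. With independent corruptions, the law of the server's output is then given by the density

$$\prod_i\big[(1-a)(1+\theta\sigma x_i)+a(1-\sigma\lambda M_{i,J})\big]=\prod_i\big[1+a\lambda\sigma(x_i-M_{i,J})\big].$$

By Lemma 3(b) and (c), each factor can be replaced by one. The law of the output sign does not depend on $\sigma$, and (8) gives $\mathrm{Err}\ge\theta/3=\Omega(\min\{1,\alpha/\varepsilon\})$. □
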